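# Tight bounds on the number of rounds of consensus-based parallel ADMM for the sparse fused lasso with Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consensus-based parallel ADMM of Wu, Zhang and Cui fits the sparse fused lasso by splitting off the total variation term and linearizing. We determine how many communication rounds this costs. We consider a Gaussian design with $n$ observations, $p$ features and $M$ machines, where $\log(Mp)\ll n/M\ll p$. The algorithm starts from zero and keeps its penalty parameters constant. If the signal is spread evenly over $\ell\gg n$ coordinates, the averaged iterate needs $\Omega(\sqrt{Mp\ell}/n)$ rounds to reach relative error $1/2$, however the method is tuned. Reweighting the split constraint leaves a lower bound of order $\sqrt{Mp/n}+\sqrt{p\ell}/n$. Both orders are attained for least squares on normalized data when the signal has few jumps. We also prove a sharp bound for general regularizers. For separable convex losses, even convex regularizers and deterministic tuning, the relative error after $k\le\frac\pi2\sqrt{Mp/n}$ rounds is at least $\cos\big(k\sqrt{n/(Mp)}\big)-o(1)$. When $M\to\infty$ and the signal has few jumps, the exact proximal operator of the sparse fused lasso attains this curve.

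## 1 Introduction

When a data set is spread over many machines, every iteration of a fitting algorithm costs a round of communication. Suppose that machine $m\in\{1,\dots,M\}$ stores $X_m\in\mathbb R^{N\times p}$ and $y_m\in\mathbb R^N$, and let $n=MN$. Regression with a combined regularization takes the form
$$
\min_\beta\ \sum_{m=1}^M L(y_m-X_m\beta)+P_1(\beta)+P_2(G\beta). \tag{1.1}
$$

Building on Boyd et al. (2011) and Yu, Lin and Wang (2017), Wu, Zhang and Cui (2023) proposed a unified consensus-based parallel ADMM (CPADMM) for (1.1). Its distinctive step is an extra constraint $G\beta=b$, together with a linearization when $P_2(G\beta)$ is the total variation. This makes every update explicit. They prove convergence and an $O(1/k)$ bound on the squared step, and they count the operations in one iteration. From this count they conclude that the sparse fused lasso costs about as much as the other regularizations. The number $K$ of iterations is left unspecified, although they observe that it grows with $M$.

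In this paper we study $K$, measured by the number of rounds needed to estimate the true coefficient vector. Throughout, the data follow the Gaussian model of Section 2.2, the start is zero, and the penalty parameters are constant. There are three main results.

1. For the sparse fused lasso and a signal spread evenly over $\ell\gg n$ coordinates, the averaged iterate of CPADMM needs $\Omega(\sqrt{Mp\ell}/n)$ rounds. This holds for all four losses of Wu, Zhang and Cui and for all tuning parameters, even data-dependent ones.
2. We prove a lower bound for every weight on the constraint $G\beta=b$, and match it for least squares and signals with few jumps. The best weight gives the order $\sqrt{Mp/n}+\sqrt{p\ell}/n$.
3. With a separable loss and deterministic tuning, no even convex regularization yields a consistent iterate before round $(\frac\pi2-o(1))\sqrt{Mp/n}$. The constant $\pi/2$ is attained as $M\to\infty$.

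Section 2 gives the model and reviews earlier work. Section 3 describes the algorithm, Section 4 states the results, and Section 5 concludes. The proofs are in the Appendix.

**Notations.** $F$ is the $(p-1)\times p$ difference matrix, $(F\beta)_j=\beta_j-\beta_{j+1}$. The pseudoinverse of $A$ is $A^\dagger$. For a closed convex function $\Phi$, $\operatorname{prox}_\Phi(z)$ minimizes $\Phi(x)+\frac12\|x-z\|^2$, and $R_\Phi=2\operatorname{prox}_\Phi-I$. The maps $\operatorname{prox}_\Phi$, $I-\operatorname{prox}_\Phi$ and $R_\Phi$ are nonexpansive. The symbols $X,y,r,d$ without a machine index denote stacked blocks. "With high probability" means with probability tending to one.

## 2 Preliminaries and Literature Review

### 2.1 Losses and combined regularizations

A loss is *admissible* if $L(r)=\sum_i\varphi(r_i)$ or $L(r)=\varphi(\|r\|_2)$, where $\varphi:\mathbb R\to\mathbb R$ is convex and minimized at $0$. The first form is called *separable*. It includes the least squares, quantile and Huber losses. The second includes the square root loss, which CPADMM applies block by block. All losses below are admissible, and we write $\mathcal L(r)=\sum_mL(r_m)$.

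The functions $P_1,P_2$ are closed, convex, nonnegative and zero at the origin. The elastic-net and the sparse group lasso have $G=I$. The sparse fused lasso has
$$
G=F,\qquad P_1=\lambda_1\|\cdot\|_1,\qquad P_2=\lambda_2\|\cdot\|_1. \tag{2.1}
$$

### 2.2 Statistical model

**Assumption 1.** The entries of $X$ are independent standard Gaussians and $y=X\beta^*+\varepsilon$. The noise $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$, with $\sigma\ge0$ fixed. The vector $\beta^*$ is deterministic and $\|\beta^*\|_2=1$. As $p\to\infty$,
$$
\log(Mp)=o(N),\qquad \theta:=\sqrt{N/p}=\sqrt{n/(Mp)}\to0 .
$$

### 2.3 Existing results

He and Yuan (2012) proved the ergodic $O(1/K)$ bound for ADMM, and our upper bound for (2.1) starts from their inequality. Lower bounds for ADMM are known on specially constructed instances; see Giselsson (2015), Davis and Yin (2016), and Chen et al. (2026). Several of these constructions use the slow rotation of the Douglas–Rachford map between two nearly parallel subspaces (Bauschke et al., 2014). They do not determine the number of rounds on typical regression data when the loss, the regularization and the penalties may all be optimized.

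In distributed sparse regression, Ji et al. (2021) bound from above the number of rounds of a penalized gradient method. Wu, Jiang and Zhang (2023) respond to the slowdown in $M$ by removing the consensus variables. We are not aware of a published lower bound that quantifies the cost of splitting the fused penalty on random designs, or of a sharp constant such as the one in Theorem 2.

Several tools are borrowed. The statistical part of the upper bound uses Gaussian widths (Chandrasekaran et al., 2012) and decomposability (Negahban et al., 2012). Its sample size condition resembles that of Cai and Xu (2015) for total variation, and we claim no novelty for that condition. The comparison argument behind (A.1) parallels the hybrid argument of Bennett et al. (1997) for quantum search. Proposition 4 is an analogue, for nonlinear nonexpansive maps, of the sharp search bound of Zalka (1999).

## 3 Parallel ADMM algorithm

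### 3.1 The iteration

CPADMM uses the constraints $\beta_m=\beta$, $X_m\beta_m+r_m=y_m$ and $G\beta=b$. We allow them three different penalties: $\mu$, $a^2\mu$ and $\kappa\mu$, with $\mu,a,\kappa>0$. Let $\eta\ge M+\kappa$ if $G=I$, and $\eta\ge M+4\kappa$ if $G=F$. All variables start at zero, and
$$
\begin{aligned}
\beta^{k+1}&=\operatorname{prox}_{P_1/(\mu\eta)}\Big(\beta^k+\tfrac1\eta\Big[\sum_m(\beta_m^k-\beta^k-e_m^k/\mu)+G^\top\big(\kappa(b^k-G\beta^k)+f^k/\mu\big)\Big]\Big),\\
b^{k+1}&=\operatorname{prox}_{P_2/(\kappa\mu)}\big(G\beta^{k+1}-f^k/(\kappa\mu)\big),\\
r_m^{k+1}&=\operatorname{prox}_{L/(a^2\mu)}\big(y_m-X_m\beta_m^k+d_m^k/(a^2\mu)\big),\\
\beta_m^{k+1}&=\arg\min_{v}\ a^2\|X_mv+r_m^{k+1}-y_m-d_m^k/(a^2\mu)\|_2^2+\|v-\beta^{k+1}-e_m^k/\mu\|_2^2,\\
d_m^{k+1}&=d_m^k-a^2\mu(X_m\beta_m^{k+1}+r_m^{k+1}-y_m),\\
e_m^{k+1}&=e_m^k-\mu(\beta_m^{k+1}-\beta^{k+1}),\\
f^{k+1}&=f^k-\kappa\mu(G\beta^{k+1}-b^{k+1}).
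\end{aligned}\tag{3.1}
$$
The averaged iterate is $\bar\beta^K=K^{-1}\sum_{k=1}^K\beta^k$.

The original algorithm has $a=\kappa=1$. Changing $a$ amounts to running it on the rescaled data $(aX,ay)$, and $a=n^{-1/2}$ is the usual column normalization. The linearization constant of Wu, Zhang and Cui is $\mu\eta$ in our notation. They print its value as $M+4$. We read this as $\mu(M+4)$, which keeps the proximal term semidefinite for every $\mu$. Our lower bounds also cover all larger values.

### 3.2 Douglas–Rachford form

We use the equivalence of ADMM and Douglas–Rachford splitting (Eckstein and Bertsekas, 1992). The linearization is absorbed by an extra coordinate, as in O'Connor and Vandenberghe (2020). Put
$$
S=(\eta-M)I-\kappa G^\top G\succeq0,\qquad A_m=(X_m,\ a^{-1}I_N),
$$
$$
\mathcal E(\beta,r)=\big((\beta,ar_m)_{m\le M},\ \sqrt\kappa\,G\beta,\ S^{1/2}\beta\big).
$$
Give the ambient space the Euclidean inner product divided by $\eta$, and denote its norm by $\|\cdot\|$. Then
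$$\|\mathcal E(\beta,r)\|^2=\|\beta\|_2^2+a^2\|r\|_2^2/\eta.$$
We call the first $M$ blocks *local*. Define
$$
\Phi(\mathcal E(\beta,r))=\frac{P_1(\beta)+\mathcal L(r)}{\mu\eta},\qquad
\Psi\big((v_m)_m,\sqrt\kappa\,b,w\big)=\frac{P_2(b)}{\mu\eta}\ \text{ if }A_mv_m=y_m\text{ for all }m,
$$
with both functions equal to $+\infty$ elsewhere. Set $x^k=\mathcal E(\beta^k,r^k)$ and
$$
\tilde x^k=\big((\beta_m^k,a(y_m-X_m\beta_m^k))_m,\ \sqrt\kappa\,b^k,\ S^{1/2}\beta^k\big),\qquad
u^k=\tfrac1\mu\big((e_m^k,-d_m^k/a)_m,\ -f^k/\sqrt\kappa,\ 0\big).
$$
Then (3.1) reads
$$
x^{k+1}=\operatorname{prox}_\Phi(\tilde x^k-u^k),\quad \tilde x^{k+1}=\operatorname{prox}_\Psi(x^{k+1}+u^k),\quad u^{k+1}=u^k+x^{k+1}-\tilde x^{k+1}.
$$
For $k\ge1$, the vector $z^k=x^k+u^{k-1}=\tilde x^k+u^k$ therefore satisfies
$$
z^{k+1}=Tz^k,\quad T=\tfrac12(I+R_\Phi R_\Psi),\quad \tilde x^k=\operatorname{prox}_\Psi z^k,\quad x^{k+1}=\operatorname{prox}_\Phi R_\Psi z^k. \tag{3.2}
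$$
Optimality of $\beta_m^k$ and $b^k$ gives $e_m^k=-X_m^\top d_m^k$ and $-f^k\in\partial P_2(b^k)$. In particular, the local blocks of $u^k$ are $-A_m^\top d_m^k/\mu$.

## 4 Convergence Analysis and Algorithm Complexity

### 4.1 Sparse fused lasso

Define
$$
K_*(\kappa)=\sqrt{\frac pn\,(M+\kappa)\Big(1+\frac{\ell}{\kappa n}\Big)} .
$$

**Theorem 1.** *Let Assumption 1 hold, and apply (3.1) to (2.1). Suppose that $\beta^*$ has $\ell$ nonzero entries, that $\|\beta^*\|_\infty\le C_*/\sqrt\ell$ for a fixed $C_*$, and that $n=o(\ell)$.*

*(i) There is $c=c(\sigma,C_*)>0$ such that, with high probability, the following holds simultaneously for all admissible losses, all $\lambda_1,\lambda_2\ge0$, all $\mu,a,\kappa>0$, all $\eta\ge M+4\kappa$ and all $K$. If*
$$
\|\bar\beta^K-\beta^*\|_2\le\tfrac12\qquad\text{or}\qquad\max_{K/2<k\le K}\|\beta^k-\beta^*\|_2\le\tfrac12, \tag{4.1}
$$
*then $K\ge cK_*(\kappa)$.*

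*(ii) Suppose also that $F\beta^*$ has at most $J\ge1$ nonzero entries and that $\sqrt{J\ell}\log p=o(n)$. Take $L(r)=\|r\|_2^2/(2n)$, $a=n^{-1/2}$ and $\eta=M+4\kappa$. For each $\delta\in(0,\frac12]$ there is $C=C(\sigma,\delta)$ with the following property. For all large $p$ and every $\kappa>0$, there are deterministic $\mu,\lambda_1,\lambda_2$ such that, with probability at least $1-\delta$,*
$$
\|\bar\beta^K-\beta^*\|_2\le\delta\qquad\text{for all }K\ge CK_*(\kappa).
$$

**Remark 1.** The factor $\ell/n$ arises as follows. Since $\|\beta^*\|_1$ is of order $\sqrt\ell$, a successful run must use a small $\lambda_1$. Soft-thresholding is then too weak to cancel the slowly varying part of $X^\top d^k$. That part must be cancelled by $F^\top f^k$. But $F^\top$ is small at low frequencies, so $f^k$ must be large, and building it takes many rounds.

### 4.2 General regularizations

The next theorem describes the cost that remains when nothing is split off.

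**Theorem 2.** *Let Assumption 1 hold.*

*(i) Let $P_1,P_2$ be even. Let the loss, the regularizers and $\mu,a,\kappa,\eta$ be deterministic; they may depend on $\beta^*$ and on the dimensions. Suppose that the loss is separable or that $a^2N\to0$. Then, with high probability,*
$$
\|\beta^k-\beta^*\|_2\ge\cos(k\theta)-o(1)\qquad\text{for all }k\le\pi/(2\theta).
$$

*(ii) Let $M\to\infty$, and let $0$ be the only minimizer of the loss. Let $\mathcal R$ be a norm such that, for $g\sim\mathcal N(0,I_p)$,*
$$
n^{-1/2}\operatorname{dist}\big(g,\partial\mathcal R(\beta^*)\big)\to0\quad\text{in probability}. \tag{4.2}
$$
*Take $G=I$, $P_2=0$, $a=\kappa=1$ and $\eta=M+1$. For each fixed $t_0>0$ there are deterministic $\mu,\lambda>0$ such that, with $P_1=\lambda\mathcal R$,*
$$
\max_{k\le t_0/\theta}\big\|\beta^k-(1-\cos k\theta)\beta^*\big\|_2\to0\quad\text{in probability}.
$$
*If $\beta^*$ has $\ell$ nonzero entries and at most $J\ge1$ jumps, and $\sqrt{J\ell}\log p=o(n)$, then (4.2) holds for a sparse fused norm $\mathcal R=\alpha\|\cdot\|_1+\tau\|F\cdot\|_1$.*

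**Remark 2.** The iterate in (ii) is consistent at round $\lfloor\pi/(2\theta)\rfloor$ and then overshoots. The averaged iterate is consistent at round $\lfloor\pi/\theta\rfloor$. The proximal operator of the sparse fused norm can be computed exactly in $O(p)$ operations (Friedman et al., 2007; Johnson, 2013), so using it does not change the order of the work per round.

**Remark 3.** A cruder bound needs no statistical assumption. Proposition 2 gives
$$
\|\beta^k\|_2\le\frac{k\|y\|_2}{\sqrt\eta\,\min_m\sigma_{\min}(A_m)} .
$$
Under Assumption 1 this forces $\Omega(1/\theta)$ rounds for every admissible loss and every tuning. Its proof allows $P_1$ to change between rounds. It therefore also covers the local linear approximation used for scad and mcp.

### 4.3 Analysis of algorithm complexity

We have
$$
\min_\kappa K_*(\kappa)=\sqrt{Mp/n}+\sqrt{p\ell}/n .
$$
The choice $\kappa=M$ is within a factor $\sqrt2$ of this minimum and does not involve $\ell$.

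Assume the conditions of Theorem 1(ii) and $M\to\infty$, and fix $\delta\in(0,\frac12]$. Table 1 gives the order of the least $K$ at which the averaged iterate can have error at most $\delta$ with probability at least $1-\delta$. The loss is least squares, and $a,\mu$ and the regularization weights are optimized. The first two rows follow from Theorem 1. The third follows from Theorem 2(ii) and Remark 3.

*Table 1. Number of rounds. The example has $\ell\asymp p$, $J=O(1)$, $n\asymp p^{0.6}$ and $M\asymp p^{0.2}$.*

| Treatment of the total variation | Order | Example |
|---|---|---|
| Split and linearized, original weight $\kappa=1$ | $\sqrt{Mp\ell}/n$ | $p^{0.5}$ |
| Split and linearized, best weight | $\sqrt{Mp/n}+\sqrt{p\ell}/n$ | $p^{0.4}$ |
| Exact proximal operator | $\sqrt{Mp/n}$ | $p^{0.3}$ |

These bounds concern the iteration (3.1), and other distributed methods can be faster. Under (4.2), one proximal step applied to $X^\top y/n$ is already consistent, by (C.5) and (C.6). This estimator is in the spirit of Plan, Vershynin and Yudovina (2017).

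## 5 Conclusion and further research

In the regime of Table 1, the explicit updates of CPADMM for the sparse fused lasso multiply the number of rounds by a factor of order $\sqrt{\ell/n}$. Reweighting one constraint removes this factor exactly when $\ell/n=O(M)$. The remaining cost $\sqrt{Mp/n}$ cannot be removed by tuning, and Theorem 2 gives its sharp constant.

Some cases remain open. Theorem 1(i) concerns averaged or sustained accuracy, and does not exclude one isolated accurate iterate. The upper bound in Theorem 1(ii) is proved only for the averaged iterate and least squares. We have not treated warm starts or penalties that vary between rounds. Finally, Assumption 1 does not cover the parallel simulations of Wu, Zhang and Cui, in which $N>p$.

# Appendix

## A Basic estimates

We use three standard facts (Davidson and Szarek, 2001; Gordon, 1988).

- **(G1)** For $q\ge q'$, all singular values of a standard Gaussian $q\times q'$ matrix lie within $\sqrt{q'}+t$ of $\sqrt q$, with probability at least $1-2e^{-t^2/2}$.
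- **(G2)** For a closed subset $\mathcal T$ of the unit sphere, $\min_{h\in\mathcal T}\|Xh\|_2\ge\sqrt{n-1}-\mathbb E\max_{h\in\mathcal T}g^\top h-t$ with probability at least $1-e^{-t^2/2}$. Here $g\sim\mathcal N(0,I_p)$.
- **(G3)** A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.

The rest of this section is deterministic. We compare the algorithm with a path driven by the loss alone:
$$
\rho^0=y,\qquad\rho^{k+1}=\operatorname{prox}_{\mathcal L/(a^2\mu)}(\rho^k),\qquad\hat z^k=\mathcal E(0,\rho^k),\qquad\zeta^k=z^k-\hat z^k .
$$

**Proposition 1.** *For every admissible loss, $\|y-\rho^k\|_2\le\|y\|_2$ and $\sum_{k\ge0}\|\rho^{k+1}-\rho^k\|_2\le8n^{1/4}\|y\|_4$.*

*Proof.* The scalar map $j=\operatorname{prox}_{\varphi/(a^2\mu)}$ fixes $0$, and both $j(t)$ and $t-j(t)$ are nondecreasing. For a separable loss each coordinate thus moves monotonically towards $0$. This gives the first bound.

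Sort the positive coordinates as $y_{(1)}\ge y_{(2)}\ge\cdots$. Their order is preserved, so their decrements $\Delta_i^k\ge0$ at step $k$ are nonincreasing in $i$. Writing $\Delta^k$ as a nonnegative combination of indicators of initial segments gives
$$
\|\Delta^k\|_2\le\sum_i\Delta_i^k(\sqrt i-\sqrt{i-1})\le\sum_i\Delta_i^k\,i^{-1/2}.
$$
Moreover $\sum_k\Delta_i^k\le y_{(i)}\le\|y\|_4\,i^{-1/4}$. Hence $\sum_k\|\Delta^k\|_2\le4n^{1/4}\|y\|_4$. The negative coordinates obey the same bound.

For $L(r)=\varphi(\|r\|_2)$, each block moves along a ray and its norm is updated by $j$. Apply the same argument to the $M$ block norms, using $\sum_m\|y_m\|_2^4\le N\|y\|_4^4$. ∎

**Proposition 2.** *Let $\chi=\|y\|_2/(\sqrt\eta\min_m\sigma_{\min}(A_m))$. Then $\beta^1=0$ and, for $k\ge1$,*
$$
\|\zeta^k\|\le(k-1)\chi,\qquad\|\tilde x^k-\hat z^k\|\le k\chi,\qquad\|u^k\|\le k\chi, \tag{A.1}
$$
$$
\|\beta^{k+1}\|_2\le\|\zeta^k\|+2\chi,\qquad\|f^k\|_2\le\mu\sqrt{\kappa\eta}\,\|\zeta^k\|, \tag{A.2}
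$$
$$
\|\zeta^{k+1}\|^2+\frac{2P_1(\beta^{k+1})}{\mu\eta}\le\|\zeta^k\|^2+\frac{2(y-\rho^k)^\top d^k}{\mu\eta}. \tag{A.3}
$$

*Proof.* We have $\hat z^{k+1}=\operatorname{prox}_\Phi\hat z^k=\frac12(I+R_\Phi)\hat z^k$ and $\tilde x^0=\hat z^0$. Thus $z^1=x^1=\hat z^1$.

The local blocks of $\operatorname{prox}_\Psi\hat z^k-\hat z^k$ are $A_m^\dagger(y_m-\rho_m^k)$, and its other blocks vanish. By Proposition 1 its norm is at most $\chi$. Hence $\|R_\Psi\hat z^k-\hat z^k\|\le2\chi$ and $\|T\hat z^k-\hat z^{k+1}\|\le\chi$. Nonexpansiveness of $T$, $\operatorname{prox}_\Psi$ and $I-\operatorname{prox}_\Psi$ now gives (A.1). Likewise,
$$
\|\beta^{k+1}\|_2\le\|x^{k+1}-\hat z^{k+1}\|\le\|R_\Psi z^k-\hat z^k\|\le\|\zeta^k\|+2\chi .
$$
One block of $\zeta^k$ is $\sqrt\kappa\,b^k-f^k/(\mu\sqrt\kappa)$, and $-(f^k)^\top b^k\ge0$. This completes (A.2).

Put $v=x^{k+1}-\hat z^{k+1}$ and $\tilde v=\tilde x^k-\hat z^k$. Then $\zeta^{k+1}=v+u^k$ and $\zeta^k=\tilde v+u^k$. The subgradient inequalities for the two proximal steps are
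$$
\begin{aligned}
\mu\eta\langle\tilde x^k-u^k-x^{k+1},v\rangle&\ge P_1(\beta^{k+1})+\mathcal L(r^{k+1})-\mathcal L(\rho^{k+1}),\\
\mu\eta\langle\hat z^k-\hat z^{k+1},v\rangle&\le\mathcal L(r^{k+1})-\mathcal L(\rho^{k+1}).
\end{aligned}
$$
Subtracting gives $\mu\eta\langle\tilde v-u^k-v,v\rangle\ge P_1(\beta^{k+1})$. Therefore
$$
\|\zeta^{k+1}\|^2+\frac{2P_1(\beta^{k+1})}{\mu\eta}\le2\langle\tilde v,v\rangle-\|v\|^2+\|u^k\|^2\le\|\zeta^k\|^2-2\langle\tilde v,u^k\rangle .
$$
Finally, $-\mu\eta\langle\tilde v,u^k\rangle=(y-\rho^k)^\top d^k+(f^k)^\top b^k\le(y-\rho^k)^\top d^k$. ∎

## B Proof of Theorem 1

### B.1 The lower bound

Let $V=13\sqrt{1+\sigma^2}$, $C_1=(128C_*V)^2$ and $q=\lceil C_1np/\ell\rceil$. Note that $C_*\ge1$, and that $C_1n\le q\le p$ for large $p$.

The eigenvalues of $F^\top F$ are $4\sin^2(\pi j/(2p))$ for $0\le j<p$. Let $H$ be the orthogonal projection onto the eigenvectors with $j<q$. Then $HF^\top$ has operator norm at most $\pi q/p$. By (G1) and the law of large numbers, with high probability
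$$
9n^{1/4}\|y\|_4\le V\sqrt n,\qquad\min_m\sigma_{\min}(X_m)\ge\tfrac12\sqrt p,\qquad\|HX^\top v\|_2\ge\tfrac12\sqrt q\,\|v\|_2\ \text{ for all }v .
$$
This event does not involve the loss or the parameters, and we work on it. It implies $\chi\le2V\sqrt{n/(p\eta)}\le2V\theta\le\frac18$ for large $p$.

Assume (4.1). Any vector within distance $\frac12$ of $\beta^*$ has inner product at least $\frac12$ with $\beta^*$. Hence
$$
\max_{k\le K}\|\beta^k\|_2\ge\frac12,\qquad\sum_{k\le K}\|\beta^k\|_1\ge\frac{K\sqrt\ell}{4C_*}. \tag{B.1}
$$
Since $\|\beta^k\|_2\le k\chi$ by Proposition 2, we first obtain
$$
K\ge(4V)^{-1}\sqrt{p\eta/n}. \tag{B.2}
$$

Now put
$$
Z=\max_{1\le k\le K}\|\zeta^k\|,\qquad D^k=\frac1{\mu\eta}\sum_{j=1}^kd^j,\qquad D=\max_{1\le k<K}\|D^k\|_2 .
$$
By (A.2) and (B.1), $Z\ge\frac14$ and $\|\beta^k\|_2\le2Z$ for $k\le K$. Summation by parts and Proposition 1 give, for $k<K$,
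$$
\frac1{\mu\eta}\sum_{j=1}^k(y-\rho^j)^\top d^j\le\big(\|y\|_2+8n^{1/4}\|y\|_4\big)D\le V\sqrt n\,D .
$$
Summing (A.3) and using (B.1), we find
$$
Z^2\le2V\sqrt n\,D,\qquad\frac{\lambda_1K}{\mu\eta}\le4C_*V\sqrt{n/\ell}\;D. \tag{B.3}
$$

Next, use the multiplier updates and $e_m^j=-X_m^\top d_m^j$ in the $\beta$-update. For $j\ge1$ it becomes
$$
\mu\eta(\beta^{j+1}-\beta^j)+\lambda_1s^{j+1}=X^\top(2d^j-d^{j-1})+F^\top(2f^j-f^{j-1}),\qquad\|s^{j+1}\|_\infty\le1 .
$$
Let $k<K$ attain the maximum in $D$. Summing over $j\le k$ gives
$$
X^\top(2D^k-D^{k-1})=\beta^{k+1}+\frac{\lambda_1}{\mu\eta}\sum_{j=1}^ks^{j+1}-\frac1{\mu\eta}F^\top\Big(f^k+\sum_{j=1}^kf^j\Big).
$$
Here $\|2D^k-D^{k-1}\|_2\ge D$. Apply $H$, and use (A.2) and (B.3):
$$
\tfrac12\sqrt q\,D\le2Z+4C_*V\sqrt{np/\ell}\;D+\frac{\pi q}p\,K\sqrt{\kappa/\eta}\;Z .
$$
By the choice of $q$, the middle term is at most $\frac14\sqrt q\,D$. Absorb it on the left, insert the resulting bound for $D$ into the first inequality of (B.3), and divide by $Z$:
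$$
\frac14\le Z\le16V\sqrt{n/q}+8\pi V\frac{\sqrt{nq}}p\,K\sqrt{\kappa/\eta}.
$$
The first term on the right is at most $\frac18$, and $q\le2C_1np/\ell$. Hence
$$
K\ge\frac1{64\pi V\sqrt{2C_1}}\sqrt{\frac{p\eta}n\cdot\frac\ell{\kappa n}} .
$$
Together with (B.2) and $\eta\ge M+\kappa$, this proves (i). ∎

### B.2 The upper bound

For $\alpha>0$ and $\tau=(\log p)/\alpha$, define
$$
\mathcal Q(h)=\alpha\|h\|_1+\tau|h_p|+\max\{v^\top Fh:\ \|v\|_\infty\le\tau,\ \|v\|_2\le\sqrt p/\alpha\},
$$
$$
\psi=2\alpha\sqrt\ell+4\tau\sqrt J+\tau .
$$

**Proposition 3.** *Let $p\ge6$ and $g\sim\mathcal N(0,I_p)$. There is a random variable $\Gamma\ge0$ with $\mathbb E\Gamma\le3$ such that $g^\top h\le\Gamma\mathcal Q(h)$ for all $h$. Moreover, if $\beta^*$ has $\ell$ nonzero entries and at most $J$ jumps, then $\mathcal R=\alpha\|\cdot\|_1+\tau\|F\cdot\|_1$ satisfies $\operatorname{dist}(g,\partial\mathcal R(\beta^*))\le\psi$ with probability at least $1-2/p$.*

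*Proof.* Let $v_0=0$, and obtain $v_j$ by soft-thresholding $v_{j-1}+g_j$ at level $\alpha$. Then
$$
g=\alpha s+F^\top(v_1,\dots,v_{p-1})^\top+(0,\dots,0,v_p)^\top,\qquad\|s\|_\infty\le1 .
$$
By induction, $v_j\le\max_{0\le i\le j}\sum_{l=i+1}^j(g_l-\alpha)$. Since $\mathbb Ee^{2\alpha(g_l-\alpha)}=1$, the maximal inequality for nonnegative martingales and symmetry give $\mathbb P(|v_j|>t)\le2e^{-2\alpha t}$. Consequently
$$
\mathbb Ev_j^2\le\alpha^{-2},\qquad\mathbb E\|v\|_\infty\le\frac{1+\log2p}{2\alpha}\le\tau,\qquad\mathbb P(\|v\|_\infty>\tau)\le2/p .
$$
The first claim holds with $\Gamma=\max\{1,\|v\|_\infty/\tau,\alpha\|v\|_2/\sqrt p\}$.

If $\|v\|_\infty\le\tau$, replace $s_j$ by $\operatorname{sign}\beta_j^*$ on the support, replace $v_j$ by $\tau\operatorname{sign}(F\beta^*)_j$ at the jumps, and drop $v_p$. This moves $g$ into $\partial\mathcal R(\beta^*)$ by a distance of at most $\psi$. ∎

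*Proof of Theorem 1(ii).* Let $\Lambda=1+6(\sigma+1)/\delta$, and let $\omega>0$ be a small constant fixed below. Choose
$$
\alpha=\omega\sqrt{n/\ell},\qquad\lambda_1=\Lambda\alpha/\sqrt n,\qquad\lambda_2=\Lambda\tau/\sqrt n,\qquad\mu=K_*(\kappa)/\eta .
$$
The sample size condition gives $\psi\le3\omega\sqrt n$ and $J\tau^2\le p/\alpha^2$ for large $p$.

For large $p$, the following hold together with probability at least $1-\delta$: $\|\varepsilon\|_2\le(\sigma+1)\sqrt n$, $\|y\|_2\le(\sigma+2)\sqrt n$, $A_mA_m^\top\preceq3pI$ for all $m$, and
$$
\frac{\varepsilon^\top Xh}n\le(\Lambda-1)\frac{\mathcal Q(h)}{\sqrt n},\qquad\|h\|_2\le\frac{2\|Xh\|_2+12\mathcal Q(h)}{\sqrt n}\qquad\text{for all }h. \tag{B.4}
$$
The bound on $A_m$ uses (G1) and $n\le p$. For the first inequality of (B.4), write $X^\top\varepsilon=\|\varepsilon\|_2\,g$ and use $\mathbb P(\Gamma>6/\delta)\le\delta/2$. For the second, apply (G2) to $\{h:\|h\|_2=1,\ \mathcal Q(h)\le\sqrt n/12\}$. Its Gaussian width is at most $\sqrt n/4$, so $\|Xh\|_2\ge\sqrt n/2$ on this set with high probability.

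Let $x^\circ=\mathcal E(\beta^*,\varepsilon)$, let $u^\circ$ be arbitrary, and put $z^\circ=x^\circ+u^\circ$. We have $u^k\in\partial\Psi(\tilde x^k)$, $\tilde x^k-u^k-x^{k+1}\in\partial\Phi(x^{k+1})$ and $z^k-z^{k+1}=\tilde x^k-x^{k+1}$. Hence
$$
\begin{aligned}
&\Phi(x^{k+1})+\Psi(\tilde x^k)-\Phi(x^\circ)-\Psi(x^\circ)+\langle u^\circ,x^{k+1}-\tilde x^k\rangle\\
&\qquad\le\langle z^k-z^{k+1},z^{k+1}-z^\circ\rangle\le\tfrac12\|z^k-z^\circ\|^2-\tfrac12\|z^{k+1}-z^\circ\|^2 .
\end{aligned}\tag{B.5}
$$

Let $\hat\beta,\hat r$ be the averages of $\beta^k,r^k$ over $2\le k\le K$, and let $\hat b$ be the average of $b^k$ over $1\le k<K$. Put
$$
h=\hat\beta-\beta^*,\qquad U=\|Xh\|_2/\sqrt n,\qquad Y=\mathcal Q(h)/\sqrt n .
$$
Take a maximizer in the definition of $\mathcal Q(h)$, replace its entries at the jumps by $\tau\operatorname{sign}(F\beta^*)_j$, and call the result $v$. Then $\|v\|_\infty\le\tau$, $\|v\|_2^2\le2p/\alpha^2$ and
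$$
\alpha\|\hat\beta\|_1+v^\top F\hat\beta-\alpha\|\beta^*\|_1-\tau\|F\beta^*\|_1\ge\mathcal Q(h)-\psi\|h\|_2. \tag{B.6}
$$

Choose $d^\circ=(y-X\hat\beta)/n$ and
$$
u^\circ=\tfrac1\mu\big((-A_m^\top d_m^\circ)_m,\ \Lambda v/\sqrt{\kappa n},\ 0\big).
$$
Since $a^2=1/n$, the norms $\|z^1\|$ and $\|x^\circ\|$ are bounded by constants. Also
$$
\|u^\circ\|^2\le\frac\eta{K_*(\kappa)^2}\Big(3p\|d^\circ\|_2^2+\frac{2\Lambda^2p\ell}{\omega^2\kappa n^2}\Big)\le C'(1+U^2),
$$
where $C'$, like $C''$ below, depends only on $\sigma,\Lambda,\omega$.

Average (B.5) over $1\le k<K$, apply Jensen's inequality, and multiply by $\mu\eta=K_*(\kappa)$. The variables $\hat r$ and $\hat b$ drop out, because
$$
\frac{\|\hat r\|_2^2}{2n}-(d^\circ)^\top(X\hat\beta+\hat r-y)\ge\frac{\|y-X\hat\beta\|_2^2}{2n},\qquad\tau\|\hat b\|_1\ge v^\top\hat b .
$$
Using (B.4) and (B.6), we arrive at
$$
\tfrac12U^2+Y\le3\Lambda\omega(2U+12Y)+\Delta(1+U^2),\qquad\Delta=\frac{C''K_*(\kappa)}{K-1}.
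$$
If $\Lambda\omega\le\frac1{72}$ and $\Delta\le\frac14$, this gives
$$\tfrac18U^2+\tfrac12Y\le72\Lambda^2\omega^2+\Delta.$$
Choose first $\omega$ small and then $C$ large. For $K\ge CK_*(\kappa)$ we get $\|h\|_2\le2U+12Y\le\delta/2$. Since $\bar\beta^K=(1-1/K)\hat\beta$ and $K\ge C$, the claim follows. ∎

## C Proof of Theorem 2

### C.1 Two trajectories

**Proposition 4.** *Let $0<\vartheta\le\frac1{10}$. Let $\Omega_\pm$ be linear isometries with $\|\Omega_+-\Omega_-\|\le4\vartheta$. Let $\mathcal U_k$ be nonexpansive maps fixing $0$, and let $\|c^k\|\le\vartheta$. Define*
$$
w_\pm^1=0,\qquad w_\pm^{k+1}=\tfrac12w_\pm^k+\tfrac12\,\mathcal U_k(\Omega_\pm w_\pm^k+2c^k).
$$
*If $K\vartheta\le2$ and $B=\min\{1,\frac12\|w_+^K-w_-^K\|\}$, then*
$$
\arccos(1-B)\le K\vartheta+O\big(\vartheta\log(1/\vartheta)\big),
$$
*with an absolute constant.*

*Proof.* Put $B_k=\frac12\|w_+^k-w_-^k\|$ and $Q_k=\frac12\|w_+^k+w_-^k\|$. Both are at most $2$ for $k\le K$, since $\|w_\pm^k\|\le k\vartheta$. Splitting $\Omega_\pm$ into their half sum and half difference gives
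$$
\tfrac12\|\Omega_+w_+^k-\Omega_-w_-^k\|\le B_k+2\vartheta Q_k,\qquad\tfrac12\|\Omega_+w_+^k+\Omega_-w_-^k\|\le Q_k+2\vartheta B_k. \tag{C.1}
$$
By convexity, $\|w_\pm^{k+1}\|^2\le\|w_\pm^k\|^2+2\langle\Omega_\pm w_\pm^k,c^k\rangle+2\vartheta^2$. With (C.1) and the parallelogram law, we obtain
$$
B_{k+1}\le B_k+\vartheta Q_k,\qquad B_{k+1}^2+Q_{k+1}^2\le B_k^2+Q_k^2+2\vartheta(Q_k+5\vartheta).
$$

Let $I_k=\vartheta\sum_{j<k}(Q_j+5\vartheta)$, so that $I_K\le5$. Then $B_k^2+Q_k^2\le2I_k$, and $I_k-B_k$ is nonnegative and nondecreasing. Put $c=I_K-B_K$. For $k\le K$ we have $B_k\ge(I_k-c)_+$, and so
$$
I_{k+1}-I_k\le\vartheta\big(h(I_k)+5\vartheta\big),\qquad h(t)=\sqrt{2t-(t-c)_+^2}.
$$
On $[0,c+1]$ the function $h$ is nondecreasing and $h(t)\ge\sqrt t$. Since $c+B\le\min\{I_K,c+1\}$,
$$
\int_0^{c+B}\frac{dt}{h(t)+5\vartheta}\le K\vartheta .
$$
Deleting $5\vartheta$ increases the integral by at most
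$$
\int_0^6\frac{5\vartheta\,dt}{\sqrt t(\sqrt t+5\vartheta)}=O(\vartheta\log(1/\vartheta)).
$$

Let $s=\sqrt{2c}$ and $\phi=\arccos(1-B)$. Substituting $t=c+1-\cos x$ on $[c,c+B]$ gives
$$
\int_0^{c+B}\frac{dt}{h(t)}=s+\int_0^\phi\frac{\sin x\,dx}{\sqrt{s^2+\sin^2x}} .
$$
The last integrand is at most $1$, and its integral over $[0,\pi/2]$ equals $\pi/2-\arctan s$. The right side is therefore at least $s+\phi-\arctan s\ge\phi$. ∎

We also need an identity for projections. Let $A,\tilde A$ have full row rank, and let $\Pi,\tilde\Pi$ project onto $\{v:Av=y\}$ and $\{v:\tilde Av=\tilde y\}$. Write $z-\Pi z=A^\top\nu$. Then
$$
\tilde\Pi z-\Pi z=\tilde A^\dagger\big(\tilde y-y-(\tilde A-A)\Pi z\big)-(I-\tilde A^\dagger\tilde A)(\tilde A-A)^\top\nu. \tag{C.2}
$$
Indeed, $\tilde\Pi z=\tilde\Pi\Pi z+(I-\tilde A^\dagger\tilde A)A^\top\nu$ and $(I-\tilde A^\dagger\tilde A)\tilde A^\top=0$.

The two terms in (C.2) are orthogonal. When $y=\tilde y=0$, so are $\Pi z$ and $A^\top\nu$. If both matrices have smallest singular value at least $\underline\sigma$, it follows that, in operator norm,
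$$
\|\tilde A^\dagger\tilde A-A^\dagger A\|\le\|\tilde A-A\|/\underline\sigma. \tag{C.3}
$$

### C.2 The lower bound

Write $\xi=X\beta^*$ and $W=X-\xi\beta^{*\top}$. Then $\xi,W,\varepsilon$ are independent and $W\beta^*=0$. We compare three runs of the algorithm.

- The runs marked $\pm$ use the designs $X_\pm=W\pm\xi\beta^{*\top}$ and the common response $y=\xi+\varepsilon$. The run marked $+$ is the actual one.
- The reference run, marked $0$, uses $(W,\varepsilon)$.

Denote the corresponding maps $R_\Psi$ by $R_\pm$ and $R_0$. All estimates below are uniform in $k\le\pi/(2\theta)+1$.

Let $\underline\sigma=\sqrt{p-1}-2\sqrt N$. By (G1) and $\log M=o(N)$, there is a deterministic $\vartheta=(1+o(1))\theta$ such that, with high probability,
$$
\sigma_{\min}(W_m)\ge\underline\sigma\ \text{ and }\ \|\xi_m\|_2\le\vartheta\underline\sigma\ \text{ for all }m,\qquad\|\varepsilon\|_2\le(\sigma+1)\sqrt n .
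$$
The matrix $A_{\pm,m}A_{\pm,m}^\top=W_mW_m^\top+\xi_m\xi_m^\top+a^{-2}I$ does not depend on the sign and is at least $\underline\sigma^2I$. In all three runs $\chi=O(\theta)$, so the quantities in (A.1) are $O(1)$.

*Step 1: symmetry and concentration.* Fix $\xi$ and $\varepsilon$ as above. Let $W$ range over the symmetric set on which $W\beta^*=0$ and $\sigma_{\min}(W_m)\ge\underline\sigma$ for all $m$.

By (C.2) and (A.1), replacing $W$ by $W'$ changes $\operatorname{prox}_\Psi z^k$ by $O(\|W-W'\|_F/\sqrt p)$. Here we use that a change of design acts only on the coordinates $\beta_m$, which vanish in $\hat z^k$. The initial point $z^1$ does not depend on the design. By nonexpansiveness these errors at most add up over $O(1/\theta)$ rounds. Thus $\beta_0^k$ and $\beta_\pm^k$ are $O(N^{-1/2})$-Lipschitz functions of $W$.

Since $P_1$ and $P_2$ are even, negating the design negates $\beta^k$. Therefore $\beta^{*\top}\beta_0^k$ and $\beta^{*\top}(\beta_+^k+\beta_-^k)$ are odd in $W$. Extend each to all $W$ with the same Lipschitz constant, and take the odd part of the extension. This has mean zero. By (G3), a union bound and $\log p=o(N)$, with high probability
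$$
\beta^{*\top}\beta_0^k=o(1),\qquad\beta^{*\top}(\beta_+^k+\beta_-^k)=o(1). \tag{C.4}
$$

In the reference run, $\beta_{0,m}^k-\beta_0^k=(e_{0,m}^{k-1}-e_{0,m}^k)/\mu$ lies in the row space of $W_m$. Hence $\beta^{*\top}\beta_{0,m}^k=\beta^{*\top}\beta_0^k=o(1)$ for all $m$. Also, $d_0^k$ is independent of $\xi$. Gaussian tails and $\log(Mp)=o(N)$ give, with high probability,
$$
|\xi_m^\top d_{0,m}^k|\le o(\sqrt N)\,\|d_{0,m}^k\|_2\qquad\text{for all }m,k .
$$

*Step 2: a common comparison path.* Let $s^k$ be the argument of $j=\operatorname{prox}_{\mathcal L/(a^2\mu)}$ in the reference update of $r^{k+1}$. In particular $s^0=\varepsilon$. For a separable loss set
$$
\xi^0=\xi,\qquad\xi^{k+1}=j(s^k+\xi^k)-j(s^k).
$$
Each $\xi_i^k$ lies between $0$ and $\xi_i$. In the case $a^2N\to0$, set $\xi^k=0$ instead. In both cases $\|\xi_m-\xi_m^k\|_2\le\|\xi_m\|_2$. Put
$$
\check z^k=z_0^k+\mathcal E(0,\xi^k),\qquad v^k=R_0z_0^k+\mathcal E(0,\xi^k).
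$$
By construction, $\check z^{k+1}=\frac12(\check z^k+R_\Phi v^k)$. In the separable case $z_\pm^1=\check z^1$. In the other case $\|z_\pm^1-\check z^1\|\le a\|\xi\|_2/\sqrt M=o(1)$.

The vector $v^k$ equals $R_\Psi\check z^k$ for the data $(W,\varepsilon+\xi^k)$. Apply (C.2) at $\check z^k$ to pass from these data to $(X_\pm,y)$, with $\nu=-d_{0,m}^k/\mu$ in block $m$. The two terms that contain the change of design are $o(\theta)$ in norm, by Step 1 and $\|u_0^k\|=O(1)$. Moreover $\|A_{+,m}^\dagger-A_{-,m}^\dagger\|\le2\|\xi_m\|_2/\underline\sigma^2$. Hence
$$
R_\pm\check z^k=v^k+2c^k+o(\theta),\qquad c^k=\big((A_{+,m}^\dagger(\xi_m-\xi_m^k))_m,0,0\big),\qquad\|c^k\|\le\vartheta .
$$

*Step 3: conclusion.* Let $\Omega_\pm$ act as $I-2A_{\pm,m}^\dagger A_{\pm,m}$ on the local blocks and as the identity on the others. By (C.3), $\|\Omega_+-\Omega_-\|\le4\vartheta$.

On the local blocks, $R_\pm$ is affine with linear part $\Omega_\pm$. On the other blocks it is nonexpansive and independent of the data. Thus, uniformly in $w$,
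$$
R_\pm(\check z^k+w)=v^k+\mathcal V_k(\Omega_\pm w+2c^k)+o(\theta),
$$
where $\mathcal V_k$ is nonexpansive, fixes $0$, and does not depend on the sign. Set $\mathcal U_k(w)=R_\Phi(v^k+\mathcal V_k(w))-R_\Phi v^k$. Then
$$
T_\pm(\check z^k+w)-\check z^{k+1}=\tfrac12w+\tfrac12\,\mathcal U_k(\Omega_\pm w+2c^k)+o(\theta).
$$
The errors again at most add up. So $z_\pm^k=\check z^k+w_\pm^k+o(1)$, with $w_\pm^k$ as in Proposition 4. By (3.2) and (C.1),
$$
\|\beta_+^{k+1}-\beta_-^{k+1}\|_2\le\|R_+z_+^k-R_-z_-^k\|\le2B_k+o(1).
$$
With (C.4), this gives $\beta^{*\top}\beta_+^{k+1}\le B_k+o(1)$. Proposition 4 now yields
$$
\|\beta_+^{k+1}-\beta^*\|_2\ge1-\min\{B_k,1\}-o(1)\ge\cos\big((k+1)\theta\big)-o(1).
$$
Since $\beta^0=\beta^1=0$, this proves (i). ∎

### C.3 Attainment

All error terms below hold with high probability, uniformly in $k\le t_0/\theta$. Conditioning on $\xi$ and on $\varepsilon$, we can write
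$$
\frac{X^\top\xi}n=\beta^*+\frac{\|\xi\|_2}n\,g_1+o(1),\qquad\frac{X^\top\varepsilon}n=\frac{\|\varepsilon\|_2}n\,g_2, \tag{C.5}
$$
where $g_1,g_2$ are standard Gaussian vectors, not necessarily independent.

By (4.2), the four vectors $\pm g_1,\pm g_2$ are within $o(\sqrt n)$ of the convex set $\partial\mathcal R(\beta^*)$. So is every point of their convex hull. Also, $\partial\mathcal R(\beta^*)\subseteq\partial\mathcal R(\gamma\beta^*)$ for $\gamma\ge0$. Let $\Lambda=2+(t_0+1)(\sigma+1)$. Uniformly in $\gamma\ge0$, $t>0$ and $|c_1|+|c_2|\le\Lambda$, it follows that
$$
\operatorname{prox}_{t\Lambda\mathcal R/\sqrt n}\Big(\gamma\beta^*+\frac t{\sqrt n}(c_1g_1+c_2g_2)\Big)=\gamma\beta^*+t\cdot o(1). \tag{C.6}
$$

Choose $\mu$ so small that $\|\operatorname{prox}_{\mathcal L/\mu}(y)\|_2\le1$ whenever $\|y\|_2\le(\sigma+2)\sqrt n$. This is possible because $0$ is the only minimizer of $\mathcal L$. Since $\eta\to\infty$, we get $z^1=o(1)$. Take $\lambda=\mu\eta\theta\Lambda/\sqrt n$, and define
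$$
\gamma_k=1-\cos k\theta,\qquad\nu^k=\frac1p\sum_{j=1}^k(y-\gamma_j\xi),
$$
$$
\bar u^k=-\big((A_m^\top\nu_m^k)_m,0,0\big),\qquad\bar z^k=\mathcal E(\gamma_k\beta^*,0)+\bar u^{k-1}.
$$
We show that $\bar z^k$ is an approximate trajectory of $T$.

By (G1), all singular values of all $A_m$ are $(1+o(1))\sqrt p$. Hence $\|A_m^\dagger-A_m^\top/p\|=o(p^{-1/2})$. Since $P_2=0$, the map $\operatorname{prox}_\Psi$ is an affine projection, and
$$
\operatorname{prox}_\Psi\bar z^k=\bar z^k-\bar u^k+o(\theta),\qquad R_\Psi\bar z^k=\mathcal E(\gamma_k\beta^*,0)+\bar u^{k-1}-2\bar u^k+o(\theta).
$$

Now apply $\operatorname{prox}_\Phi$. Up to $o(\theta)$, the $r$-part of the result has norm at most
$$\|2\nu^k-\nu^{k-1}\|_2/\sqrt\eta=O(p^{-1/2})=o(\theta).$$
Up to $o(\theta)$, the $\beta$-part is $\operatorname{prox}_{\theta\Lambda\mathcal R/\sqrt n}$ evaluated at
$$
\gamma_k\beta^*+\frac{X^\top(2\nu^k-\nu^{k-1})}\eta=\gamma_{k+1}\beta^*+\frac\theta{\sqrt n}(c_1g_1+c_2g_2)+o(\theta),\qquad|c_1|+|c_2|\le\Lambda .
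$$
This equality uses (C.5) and the relations
$$
\frac n{p\eta}=(1+o(1))\theta^2,\qquad\theta\sum_{j=1}^k\cos j\theta=\sin k\theta+O(\theta),\qquad\gamma_{k+1}-\gamma_k=\theta\sin k\theta+O(\theta^2).
$$
By (C.6), $\operatorname{prox}_\Phi R_\Psi\bar z^k=\mathcal E(\gamma_{k+1}\beta^*,0)+o(\theta)$, and therefore $T\bar z^k=\bar z^{k+1}+o(\theta)$.

Since $\bar z^1=o(1)$, nonexpansiveness gives $z^k=\bar z^k+o(1)$. Then (3.2) gives $\beta^{k+1}=\gamma_{k+1}\beta^*+o(1)$, as claimed.

For the last assertion of the theorem, apply Proposition 3 with $\alpha^2=\sqrt{J/\ell}\,\log p$. Then $\psi\le7(J\ell)^{1/4}\sqrt{\log p}=o(\sqrt n)$, which gives (4.2). ∎
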